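\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\IL}{\mathrm{ILdim}}
\newcommand{\BIL}{\mathrm{BILdim}}

\title{The Price of Bandit Feedback with Improving Agents:\\ Exponential Gaps and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case price of bandit feedback in online learning with improving agents. Suppose that a class with $k\ge3$ labels can be learned deterministically with $d$ mistakes under full feedback. Without improvements, $O(dk\log k)$ mistakes suffice under bandit feedback. With improvements, we show that the worst case is exactly $\sum_{i=1}^d(k-1)^i$, and that in the long run randomization saves only a constant factor. We then find the minimax number of mistakes of randomized bandit learners, up to universal constants, for every horizon $T$, every $d$ and $k$, and every level of improvement cost. When improvement is free, the rate passes through $\Theta(T)$, $\Theta(d\sqrt{kT})$ and $\Theta((k-1)^d)$. Once costs are high enough that two labels are not worth moving for, even a small constant error rate takes exponentially many rounds.
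\end{abstract}

\section{Introduction}

A published decision rule changes the people to whom it is applied. A student who knows what a higher grade requires may do the extra work, and then really deserve a different grade. \emph{Learning with improvements} \cite{ABN25,SS25} studies accurate prediction in the presence of such agents. Ashkezari and Ben-David \cite{AB26} developed the online model with $k$ ordered labels and with costs for moving. For free moves, they showed that two dimensions, $\IL$ and $\BIL$, equal the optimal deterministic mistake bounds under full feedback and under bandit feedback.

They also asked how far apart these bounds can be. Their answer is a ratio of $O(\Delta_G\,k\log k)$, where $\Delta_G$ is the maximum degree of the improvement graph. It is the only one of their mistake bounds that needs bounded degree. Without improvements the ratio is $O(k\log k)$, and with two labels it is $1$ on every graph. One might therefore expect that the degree can be removed.

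We show that it cannot, and we determine what happens on arbitrary graphs. Below, $d$ is the mistake bound under full feedback.
\begin{enumerate}
\item The largest possible deterministic bandit mistake bound is exactly $\sum_{i=1}^d(k-1)^i$. The gap is thus exponential already for three labels. On graphs of bounded degree, the factor $\Delta_G\,k\log k$ is tight (Section~\ref{sec:det}).
\item Our main result, Theorem~\ref{thm:main}, gives the minimax number of mistakes of randomized bandit learners in $T$ rounds. For free moves it is
\[
\Theta\Big(\min\Big\{T,\ \min_{0\le j\le d}\big[\,j\sqrt{kT}+(k-1)^{d-j}\,\big]\Big\}\Big).
\]
Randomization does not remove the exponential price, but it reaches a small error rate after only $\Theta(kd^2)$ rounds (Section~\ref{sec:rand}).
\item The same theorem covers bandit feedback with costly moves, a combination not treated in \cite{AB26}. Costs enter through one number $m$, the largest number of labels that fail to repay a move. Free moves have $m=1$. For $m\ge2$, the time needed to reach a small error rate jumps to $\Theta(km^{d-1})$ (Subsection~\ref{sec:regimes}).
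\item If the full feedback bound $d$ is achieved only by a randomized learner, the answer changes again. We determine it up to a factor polynomial in $d$ and $k$. With free moves, the time to reach a small error rate is then $e^{d/e}$ up to such a factor (Section~\ref{sec:bench}).
\end{enumerate}

All our lower bounds hold on disjoint unions of cliques and against oblivious adversaries. All our upper bounds hold on graphs of any degree and against adaptive adversaries.

\medskip
\noindent\textbf{Related Work}
\medskip

Learning with improvements was introduced in the PAC setting by Attias et al.\ \cite{ABN25}, and studied online by Sharma and Sun \cite{SS25}. The closest work to ours is \cite[Section 5.1]{AB26}, which proves the upper bound quoted above and gives no lower bound on the price. That paper leaves randomized learners as an open question. In strategic classification, where moving does not change the true label, deterministic learners are characterized in \cite{AYZ24} and randomized ones are studied in \cite{HMS26}.

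Without improvements, the worst-case price of bandit feedback is a factor $\Theta(k\log k)$ for deterministic learners \cite{AL99,Lon20,Gen21} and $\Theta(k)$ for randomized learners \cite{DH13,FHMM24}. The upper bounds run copies of a full feedback learner on guessed labels and let the copies vote. We borrow the tree of copies, in the form used in \cite{FHMM24}. Voting fails in our setting because different copies send the agent to different points. Several answers can also be correct in the model of \cite{PMB26}, but there the feedback always reveals one of them.

Exploring with a random label is standard \cite{KST08}, and making informative labels rare in order to force $\sqrt T$ mistakes is familiar from apple tasting \cite{HLL00}. Our first example resembles structured bandit problems in which some arms encode the address of the best arm \cite{AKS11}. Section~\ref{sec:bench} uses the remaining expected number of mistakes as a potential, as in \cite{FHMM23}. The main new tools are the tree classes of Definition~\ref{def:tree} and the charging argument of Lemma~\ref{lem:charge}.

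\section{Notation and Setup}

We use the model of \cite{AB26}. The instance space $\X$ is countable. The labels are $\Y=\{z_1,\dots,z_k\}$, with $k\ge3$ and values $\val(z_1)<\dots<\val(z_k)$. The learner knows a class $\cH\subseteq\Y^\X$ and an improvement graph. The graph gives each $x$ a set $\Delta(x)\ni x$ of reachable points and costs $\cost(x,v)\ge0$, with $\cost(x,x)=0$. Its degree is $\sup_x|\Delta(x)|$, and it is \emph{unweighted} if all costs are zero. Given a classifier $\hat h$, an agent at $x$ moves to a point $v\in\Delta(x)$ that maximizes $\val(\hat h(v))-\val(\hat h(x))-\cost(x,v)$, provided that this gain is positive. Otherwise it stays.

For $v\in\Delta(x)\setminus\{x\}$, the set of \emph{hidden labels} is
\[
Y_{x,v}=\{y:\val(y)-\val(z_1)\le\cost(x,v)\},
\]
and $Y_{x,x}=\emptyset$. (The inequality is strict in \cite{AB26}. We include equality because agents do not move for zero gain.) Edges that hide every label are never used, and we delete them. Throughout, $m\in\{1,\dots,k-1\}$ is an upper bound on all $|Y_{x,v}|$, so unweighted graphs have $m=1$. We write
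\[
q=k-1,\qquad r=q-m.
\]

An \emph{action} at $x$ is a pair $(v,\hat y)$ with $v\in\Delta(x)$ and $\hat y\notin Y_{x,v}$. For any classifier, the agent's final point and its predicted label form an action. Conversely, the classifier that labels $v$ with $\hat y$ and all other points with $z_1$ produces the action $(v,\hat y)$, without ties. In lower bounds we let agents break ties in a fixed order. We may therefore describe round $t$ as follows.
\begin{enumerate}
\item Knowing the past, the adversary picks an agent $x^{(t)}$ and a hypothesis $h^{(t)}\in\cH$ with $h^{(t)}(v^{(s)})=y^{(s)}$ for all $s<t$.
\item The learner sees $x^{(t)}$ and plays a possibly random action $(v^{(t)},\hat y^{(t)})$.
\item The true label is $y^{(t)}=h^{(t)}(v^{(t)})$. The round is a mistake if $\hat y^{(t)}\ne y^{(t)}$.
\item Under \emph{full feedback} the learner sees $y^{(t)}$. Under \emph{bandit feedback} it sees only whether it made a mistake.
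\end{enumerate}

An \emph{oblivious} adversary fixes one hypothesis and all the agents in advance. Against deterministic learners this is no restriction. We extend learners arbitrarily to histories that are not realizable.

Let $D(\cH)$ be the optimal mistake bound of deterministic learners under full feedback. On unweighted graphs $D(\cH)=\IL(\cH)$, and the optimal deterministic bandit mistake bound is $\BIL(\cH)$ \cite[Sections 4 and 5]{AB26}. We use nothing else about these dimensions. Let $M_T(\cH)$ be the optimal worst-case expected number of mistakes in $T$ rounds of a randomized bandit learner that knows $T$. The integers $d$ and $T$ are always at least $1$, and asymptotic notation hides only universal constants.

\section{Bandit Feedback - Deterministic Learners}\label{sec:det}

A learner facing improving agents does not have to learn the target. It only needs one reachable point whose label it can predict. The labels revealed by its mistakes may say where that point is, even if those labels stay unpredictable forever. Bandit feedback destroys this information, as our first example shows.

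\begin{proposition}\label{prop:degree}
For every $d$ there is a class on an unweighted graph with $\IL\le d$ and $\BIL\ge q^d-1$. For every $\Delta_G\ge8$ there is a class on an unweighted graph of degree at most $\Delta_G$ with $\BIL/\IL=\Omega(\Delta_G\,k\log k)$.
\end{proposition}

\begin{proof}
Let $\Sigma=\{z_1,\dots,z_q\}^d$, fix $P\ge1$, and put $Q=Pq$. For each map $c:\Sigma\to[P]\times\{z_2,\dots,z_k\}$, take countably many disjoint cliques, each with points $a_1,\dots,a_d,b_1,\dots,b_P$. A labeling belongs to the class if, for some $\theta\in\Sigma$, the following holds in every clique. Each $a_i$ has label $\theta_i$ or $z_k$. If $c(\theta)=(p,y)$, then $b_p$ has label $y$ and the other points $b_{p'}$ have label $z_1$.

A full feedback learner plays $(a_i,z_k)$ for the first unknown coordinate $i$, and a mistake reveals $\theta_i$. Once it knows $\theta$, it plays the action given by $c(\theta)$. Thus $\IL\le d$.

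The bandit adversary keeps a set of possible values of $\theta$, of size $n_t$ after $t$ rounds. It presents $a_1$ in a fresh clique whose map $c$ splits this set as evenly as possible, and it reports a mistake. A mistake at some $a_i$ is consistent with every $\theta$. A mistake on $(b_p,y)$ excludes only $c^{-1}(p,y)$. Hence $n_{t+1}\ge n_t-\lceil n_t/Q\rceil$, and the first $t$ answers are realizable if $n_t>0$. Taking $P=q^{d-1}$ gives the first claim.

For the second, take $P=d=\lfloor\Delta_G/2\rfloor\ge4$. For $t\ge1$ the recurrence gives
\[
n_t+Q\ge(q^d+Q)(1-1/Q)^t>q^de^{-t/(Q-1)}.
\]
Since $q^d/Q\ge q^{d/4}$, the adversary forces $\lfloor(dq-1)(d/4)\ln q\rfloor=\Omega(d\cdot\Delta_G\,k\log k)$ mistakes.
\end{proof}

For sharp bounds we need classes in which one wrong guess makes all later observations useless. We build them from a tree whose nodes play the role of the states of a full feedback learner. Each state has its own points to which it sends agents.

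\begin{definition}[Tree class]\label{def:tree}
A \emph{gadget} consists of a finite set of points, a set of allowed labelings of these points, and a set of \emph{keys}. A key is a pair $(p,y)$ of a point and a label $y\neq z_k$.

Given $T$ and gadgets $g_1,\dots,g_\ell$, form a tree whose root has height $\ell$. A node of height $i\ge1$ has one child for each pair of an index $t\in[T]$ and a key of $g_i$. The improvement graph consists of $T$ disjoint cliques, where clique $t$ contains
\begin{itemize}
\item an entry point $x_t$;
\item a copy $g(t,s)$ of $g_i$ for each node $s$ of height $i\ge1$;
\item a point $(t,s)$ for each leaf $s$.
\end{itemize}
Every move costs $\val(z_m)-\val(z_1)$, so it hides exactly $z_1,\dots,z_m$.

A labeling \emph{opens} the tree edge below $s$ with index $t$ and key $(p,y)$ if it gives label $y$ to the point $p$ of $g(t,s)$. A node is \emph{open} if its whole path from the root is open. The \emph{tree class} consists of the labelings that are allowed on every gadget copy and give each leaf point $(t,s)$ the label $z_k$ if $s$ is open and $z_1$ otherwise. Entry points are unconstrained.
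\end{definition}

The \emph{plain gadget} has one point, allows all $k$ labels, and has all $q$ keys. For a plain gadget we write $(t,s)$ for the point of $g(t,s)$. Let $\cH_{d,T}$ be the tree class with $d$ plain gadgets.

This class has $D(\cH_{d,T})\le d$. Indeed, a learner can keep an open node $s$, starting at the root, and play $((t,s),z_k)$ on any agent in clique $t$. Each mistake reveals an open child, and an open leaf causes no mistakes.

\begin{theorem}\label{thm:det}
On any improvement graph, a class with $D(\cH)\le d$ has a deterministic bandit learner that makes at most $\sum_{i=1}^dq^i$ mistakes. Moreover, on unweighted graphs,
\[
\max\{\BIL(\cH):\IL(\cH)\le d\}=\sum_{i=1}^d(k-1)^i.
\]
\end{theorem}

\begin{proof}
Let $N_i=1+q+\dots+q^i$. For the lower bound take $\cH_{d,T}$ with $m=1$ and $T=N_d-1$. Present $x_1,\dots,x_T$ and report a mistake in every round. We construct a hypothesis consistent with these answers.

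Call a node of height $i$ \emph{light} if fewer than $N_i$ rounds were played at points of that node and its descendants. The root is light. Consider a light node $s$ of height $i\ge1$ and an index $t$. If the learner did not play $((t,s),z_k)$, give $(t,s)$ the label $z_k$, which opens no edge. If it did, then the subtrees of the $q$ children with index $t$ received fewer than $N_i-1=qN_{i-1}$ plays in total. One of these children is light, and we give $(t,s)$ the label that opens it. At entry points and at the other internal nodes, use any label that was not played there.

Every open node is now light, so no open leaf was played. The played leaf points therefore have label $z_1$, which is hidden. All $T$ rounds are indeed mistakes.

For the upper bound, fix a full feedback learner $A$ with mistake bound $d$. A \emph{record} $\sigma$ is a list of entries $(x,v,\hat y,y)$ taken from past rounds, where $(v,\hat y)$ is the action proposed by $A$ and $y$ is a guess of the label. The record is \emph{true} if all its guesses are right. Let $A(\sigma,x)$ be the action of $A$ on $x$ after the history $\sigma$.

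The procedure $\mathrm{Search}(\sigma)$ plays $A(\sigma,\cdot)$ until it makes a mistake, say on $(x,v,\hat y)$. If $|\sigma|<d$, it then calls $\mathrm{Search}(\sigma+(x,v,\hat y,y))$ for each $y\ne\hat y$ in turn. Finally it returns. We run $\mathrm{Search}(\emptyset)$.

A true record of length $d$ is a realizable history with $d$ mistakes, so $A$ makes no further mistake after it. By backward induction, a call on a true record never returns. There are at most $N_d$ calls, each with at most one mistake of its own. If there were $N_d$ mistakes, the first call would return. Hence there are at most $N_d-1$.
\end{proof}

\section{Bandit Feedback - Randomized Learners}\label{sec:rand}

A randomized learner can sometimes confirm a label by predicting it. This has two limits. Exploration causes mistakes on rounds that would otherwise be correct, and hidden labels can never be confirmed. The optimal learner will explore for the first $j$ entries of its record and search exhaustively for the remaining $d-j$. Accordingly, define
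\[
S_j=\sum_{i=0}^{j-1}m^{i/2},\qquad
F=\min\Big\{T,\ \min_{0\le j\le d}\big[S_j\sqrt{rT}+m^jq^{d-j}\big]\Big\}.
\]
Here $S_0=0$, and $S_j=j$ when $m=1$. Summing the geometric series gives
\begin{equation}\label{eq:S}
m^{j-1}\le S_j^2\le12\,m^{j-1}\qquad(m\ge2,\ j\ge1).
\end{equation}

\begin{theorem}\label{thm:main}
Let $k\ge3$, $1\le m\le k-1$ and $d,T\ge1$. Every class with $D(\cH)\le d$, on a graph whose edges hide at most $m$ labels, satisfies $M_T(\cH)\le4F$. Conversely, on the class $\cH_{d,T}$, every randomized bandit learner makes $\Omega(F)$ expected mistakes in $T$ rounds against some oblivious adversary.
\end{theorem}

\subsection{Lower Bound}\label{sec:lower}

On a tree class, a learner keeps making mistakes until it finds an open leaf. We bound the number of mistakes that it must pay per unit of probability of finding one.

Give each gadget $g_i$ a distribution over its allowed labelings, and fix $\delta\in(0,1/2]$. A \emph{probe} is a pair $(p,y)$ of a point of the gadget and a label that is not hidden. Its outcome is \emph{correct} if $p$ has label $y$, and \emph{wrong} otherwise. Similarly, a key $(p,y)$ \emph{holds} if $p$ has label $y$. Some probes may be designated as \emph{decisive}. We say that $g_i$ has parameters $(\rho_i,K_i)$ if
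\begin{enumerate}[label=(\roman*)]
\item every probe is wrong with probability at least $\delta$;
\item every decisive probe is correct with probability at most $1/(K_i+1)$;
\item every key holds with probability at most $\rho_i$, both unconditionally and given any possible outcome of a single probe, except a correct outcome of a decisive probe.
\end{enumerate}
We take $K_i=\infty$ when there are no decisive probes.

\begin{lemma}\label{lem:charge}
Let $C_0=1$ and $C_i=\min\{C_{i-1}/\rho_i,\ C_{i-1}+K_i\}$. For every randomized bandit learner on the tree class of $g_1,\dots,g_\ell$, there is a hypothesis for which the expected number of mistakes on $x_1,\dots,x_T$ is at least
\[
\tfrac14\big\lfloor\min\{\delta T,\ C_\ell/4\}\big\rfloor .
\]
\end{lemma}

\begin{proof}
Draw the labelings of all gadget copies independently, and give the entry points independent uniform labels. This determines a random hypothesis. By averaging, it suffices to bound the expected number of mistakes of a deterministic learner. Let $M=\lfloor\min\{\delta T,C_\ell/4\}\rfloor$, and assume $M\ge1$.

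The \emph{null game} uses the same labels, except that every leaf point has label $z_1$. It coincides with the real game until the learner plays at an open leaf. Each round uses a fresh clique, so by (i) each null round is a mistake with conditional probability at least $\delta$. The number of null mistakes thus dominates a $\mathrm{Bin}(T,\delta)$ variable, which is at least $\lfloor\delta T\rfloor$ with probability at least $1/2$ \cite{KB80}.

Stop the null game at its $M$-th mistake or after round $T$, whichever comes first. Charge $1$ to a leaf for each play at that leaf. Charge $K_i$ to a node of height $i$ for each correct decisive probe at that node. Leaf plays are always mistakes, so by (ii) the conditional expected charge in each round is at most the conditional probability of a mistake. Writing $w(s)$ for the total charge in the subtree of $s$, we get $\E\,w(\mathrm{root})\le M$.

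Now condition on the stopped null transcript. The gadget copies remain independent, and each is conditioned on the outcome of at most one probe. Let $u(s)$ be the conditional probability that a path of open edges leads from $s$ down to a played leaf. We claim that
\begin{equation}\label{eq:charge}
C_i\,u(s)\le w(s)\qquad\text{for every node $s$ of height $i$.}
\end{equation}
This is clear for leaves. For an internal node $s$ with children $s'$, independence and the union bound give
\[
u(s)\le\sum_{s'}\Pr[\text{the edge $ss'$ is open}\mid\text{transcript}]\;u(s').
\]
If no decisive probe at $s$ was correct, then (iii) and induction give $u(s)\le\rho_i\,w(s)/C_{i-1}$. Otherwise we use both $u(s)\le1$ and $u(s)\le\sum_{s'}u(s')$ to get
\[
w(s)\ge K_i+C_{i-1}\sum_{s'}u(s')\ge(K_i+C_{i-1})\,u(s).
\]
This proves \eqref{eq:charge}.

Taking expectations at the root, the stopped null game plays an open leaf with probability at most $M/C_\ell\le1/4$. So with probability at least $1/4$ it makes $M$ mistakes without playing an open leaf. On this event the real game also makes $M$ mistakes.
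\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If all gadget and entry labels of $\cH_{d,T}$ are independent and uniform, the first round is a mistake with probability at least $2/3$. This settles the case $F<192$. Otherwise set $\delta=F/(2T)\le1/2$. By Lemma~\ref{lem:charge}, it suffices to choose distributions with $C_d\ge F/48$.

For $0\le\varepsilon\le r/q$, label the plain gadget as follows. The label $z_k$ has probability $1-\delta$, each hidden label has probability $\delta(1-\varepsilon)/m$, and each of the other $r$ labels has probability $\delta\varepsilon/r$. If $\varepsilon>0$, the probes with these $r$ labels are decisive. This distribution has parameters
\[
\rho=\frac{1-\varepsilon}{m},\qquad K=\frac{r}{2\delta\varepsilon}\quad(K=\infty\text{ if }\varepsilon=0).
\]
Conditions (i) and (ii) follow from $\delta\le1/2$. For (iii), every key has probability at most $\delta\rho$, because $\varepsilon\le r/q$. A wrong outcome has probability at least $\delta$, and a correct probe of $z_k$ excludes all keys.

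The choice $\varepsilon=0$ gives $C_i=mC_{i-1}$. If $r=0$, using it at all heights yields $C_d=q^d\ge F$. So assume $r\ge1$, and put $L=q/(2\delta)=qT/F$. The choice $\varepsilon=r/q$ gives $C_i=\min\{qC_{i-1},C_{i-1}+L\}$.

Let $n$ be the largest integer in $[0,d]$ with $q^n\le L$, and let $j=d-n$. Use $\varepsilon=r/q$ at heights $1,\dots,n$, so that $C_n=q^n$. By the definition of $F$, one of two cases holds.

\emph{Case 1: $m^jq^n\ge F/2$.} Use $\varepsilon=0$ at the remaining heights. Then $C_d=m^jq^n\ge F/2$.

\emph{Case 2: $S_j\sqrt{rT}\ge F/2$.} Then $LS_j^2\ge rTS_j^2/F\ge F/4$, so it suffices to achieve $C_d\ge LS_j^2/12$. In this case $j\ge1$, and hence $q^{n+1}>L$. Using $\varepsilon=r/q$ once more gives $C_{n+1}\ge L$.

If $m\ge2$, use $\varepsilon=0$ above height $n+1$. Then $C_d\ge m^{j-1}L$, and \eqref{eq:S} finishes the proof.

If $m=1$, use $\varepsilon=2/(i+2)$ at height $n+i$, for $2\le i\le j$. This is allowed because $r/q\ge1/2$. It gives $\rho_{n+i}=i/(i+2)$ and $K_{n+i}\ge L(i+2)/4$. We claim that $C_{n+i}\ge L(i+1)(i+2)/8$. This holds for $i=1$, and inductively
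\[
C_{n+i}\ge\frac L8\min\Big\{i(i+1)\cdot\frac{i+2}{i},\ \ i(i+1)+2(i+2)\Big\}=\frac L8(i+1)(i+2).
\]
Thus $C_d\ge Lj^2/8=LS_j^2/8$.
\end{proof}

\subsection{Upper Bound}

We modify the search from Theorem~\ref{thm:det}. When $A$ proposes $(v,\hat y)$ on $x$, split $\Y\setminus\{\hat y\}$ by a fixed rule into a set $U\supseteq Y_{x,v}$ of $m$ labels and a set $V$ of $r$ labels. Labels in $V$ can be played, so the learner tries to confirm them. On a small fraction of its mistakes it bets that the label is in $U$. The fraction is so small that a confirmation is likely to come before any losing bet.

\begin{algorithm}[ht]
\caption{$\mathrm{Search}(\sigma)$, with parameters $j,\gamma,p_0,\dots,p_{j-1}$}
\label{alg:search}
\begin{algorithmic}
\STATE Let $i=|\sigma|$
\REPEAT
\STATE Receive $x$, let $(v,\hat y)=A(\sigma,x)$, and form $U$ and $V$
\IF{$i<j$}
\STATE With probability $\gamma$, \emph{explore}: play $(v,y)$ for a uniform $y\in V$. If correct, set $Z=\{y\}$
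\STATE If not exploring, play $(v,\hat y)$. If wrong, then with probability $p_i$ set $Z=U$
\ELSE
\STATE Play $(v,\hat y)$. If wrong, set $Z=\Y\setminus\{\hat y\}$ when $i<d$, and $Z=\emptyset$ when $i=d$
\ENDIF
\UNTIL{$Z$ has been set}
\FOR{$y\in Z$}
\STATE Call $\mathrm{Search}(\sigma+(x,v,\hat y,y))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The bound $T$ is trivial. If $j=0$ or $r=0$, the $j$-th term of $F$ equals $q^d$, and Theorem~\ref{thm:det} gives at most $2q^d$ mistakes. Otherwise set
\[
\gamma=2S_j\sqrt{r/T},\qquad p_i=\frac{\gamma\,m^{i/2}}{2rS_j}.
\]
If $\gamma\ge1$, then $T\le2S_j\sqrt{rT}$ and we are done. So assume $\gamma<1$. An \emph{attempt} is one call of Algorithm~\ref{alg:search} on the empty record. The learner starts a new attempt whenever the previous one returns.

We first show that, given everything before it, an attempt returns with probability at most $1/2$. Say that a call \emph{fails} if it sets $Z$ to a set that misses the true label of that round. An attempt has at most one call on a true record at each depth. Such a call cannot fail at a depth $i\ge j$; at depth $d$ it never makes a mistake. If it sets $Z$ without failing, then one of its subcalls is on a true record. Hence an attempt can return only if a call on a true record fails at some depth $i<j$.

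Consider a round of such a call. Given the past and the adversary's choice, the true label of $v$ is fixed. If it is not in $V$, the call cannot fail in this round. If it is in $V$, the call fails with probability at most $p_i$, and it confirms the label with probability $\gamma/r$. A call confirms at most one label. Summing over rounds, it therefore fails with probability at most
\[
\frac{p_i\,r}{\gamma}=\frac{m^{i/2}}{2S_j}.
\]
These bounds add up to $1/2$. So the expected number of attempts is at most $2$.

An attempt has at most $m^i$ calls at depth $i\le j$. Outside exploration rounds, a call at depth $i<j$ makes at most $1/p_i$ mistakes of its own in expectation. A call at depth $j$ makes at most $N_{d-j}\le2q^{d-j}$ mistakes, including those of its subcalls. There are at most $\gamma T$ exploration rounds in expectation. The expected total is therefore at most
\[
\gamma T+2\Big(\sum_{i<j}\frac{m^i}{p_i}+2m^jq^{d-j}\Big)
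=\gamma T+\frac{4rS_j^2}{\gamma}+4m^jq^{d-j}
=4\big(S_j\sqrt{rT}+m^jq^{d-j}\big).\qedhere
\]
\end{proof}

\subsection{Free and Costly Improvements}\label{sec:regimes}

We now read off the main regimes. Let $M^*$ be the supremum of $M_T(\cH)$ over the classes and graphs in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:regimes}
Let $\tau=kd^2$ if $m=1$, and $\tau=km^{d-1}$ if $m\ge2$.
\begin{enumerate}
\item $M^*=\Theta(T)$ for $T\le\tau$, and $M^*=O(\sqrt{\tau T})$ for all $T$.
\item If $m=1$ and $kd^2\le T\le(k-1)^d$, then $M^*=\Theta(d\sqrt{kT})$.
\item If $T\ge(k-1)^{2d}$, then $M^*=\Theta((k-1)^d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\tau_0=\min_j\max\{rS_j^2,m^jq^{d-j}\}$. Then $\min\{T,\tau_0\}\le F\le2\sqrt{\tau_0T}$, so for the first claim it suffices to show $\tau_0=\Theta(\tau)$. Taking $j=d$ gives $\tau_0=O(\tau)$. For the converse with $m=1$, we have $rj^2\ge kd^2/12$ when $j\ge d/2$, and $q^{d-j}\ge q2^{d-j-1}=\Omega(kd^2)$ otherwise. With $m\ge2$, we have $m^jq^{d-j}\ge qm^{d-1}$ when $j<d$, and $\max\{rS_d^2,m^d\}\ge qm^{d-1}/2$.

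In the second claim, $j=d$ gives the upper bound. The term $T$ and the terms with $j\ge d/4$ are $\Omega(d\sqrt{kT})$. For $j\le(d-1)/4$ we have $q^{d-j}\ge2^{(d-1)/4}q^{(d+1)/2}=\Omega(d\sqrt{kT})$.

In the third claim, $F=q^d$.
\end{proof}

Thus there is a sharp threshold in the cost. If every move costs less than $\val(z_2)-\val(z_1)$, then $O(kd^2)$ rounds suffice for any fixed error rate. If moves may cost exactly that much, then $\Omega(k2^d)$ rounds can be necessary, with the same full feedback bound $d$.

\section{Randomized Full Feedback as the Benchmark}\label{sec:bench}

So far, $d$ has been the mistake bound of a deterministic learner. Without improvements, randomization changes the full feedback bound by at most a factor of two (see \cite{FHMM24}). Here it matters much more. A randomized learner can search for points with hidden labels, and a bandit learner cannot tell when that search has succeeded.

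For real $s\ge1$, define
\[
\beta(s)=\max_{0<\alpha\le1}(s/\alpha)^\alpha=
\begin{cases}e^{s/e}&\text{if }s\le e,\\ s&\text{if }s\ge e.\end{cases}
\]
The intuition is as follows. Suppose that a fraction $\alpha$ of the mistakes reveal a hidden label, and that only these are useful. Then $d$ mistakes give $\alpha d$ useful labels, and a bandit learner guesses each of them correctly with probability $\alpha/m$. Write $\beta=\beta(m)$ and
\[
F'=\min\Big\{T,\ q^d,\ \min_{1\le j\le d}\big[\sqrt{\beta^jT}+\beta^jq^{d-j}\big]\Big\}.
\]

\begin{theorem}\label{thm:bench}
Let $1\le m\le k-2$, and let the edges hide at most $m$ labels. Suppose that a randomized full feedback learner for $\cH$ makes at most $d$ expected mistakes against every adversary. Then $M_T(\cH)=O(d^2k^2\log k)\cdot F'$. Conversely, for some such class and graph, every randomized bandit learner makes $\Omega(F')$ expected mistakes in $T$ rounds against some oblivious adversary.
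\end{theorem}

Since $\beta<q$, we have $F'=T$ for $T\le\beta^d$, and $F'\le2\sqrt{\beta^dT}$ always. The time to reach a small error rate is therefore $\beta^d$, up to a polynomial factor. For $m=1,2,3,4,\dots$ the base is $e^{1/e},e^{2/e},3,4,\dots$

\begin{proof}[Proof of the lower bound]
Bounded values of $F'$ are handled by the first round on $\cH_{d,T}$, as before. Set $\delta=F'/(2T)$, and define $L$, $n$ and $j$ from $\delta$ as in Subsection~\ref{sec:lower}. Use plain gadgets with $\varepsilon=r/q$ at heights $1,\dots,n$, so that $C_n=q^n$. By Lemma~\ref{lem:charge}, it suffices to complete the tree so that $C_\ell\ge F'/24$. If $j=0$, this already holds.

Let $j\ge1$, so that $q^n>L/q=T/F'$. By the definition of $F'$, either $\beta^jq^n\ge F'/2$ or $\beta^jT\ge(F')^2/4$. In both cases $\beta^jq^n\ge F'/4$. If $m\ge3$, then $\beta=m$, and we add $j$ plain gadgets with $\varepsilon=0$.

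If $m\le2$, let $a=\lfloor m(j-1)/e\rfloor$ and add $a$ levels of the following gadget. It has $j$ points. A labeling is allowed if it is $z_k$ everywhere, or if exactly $a$ points have hidden labels and the others have label $z_{k-1}$. Note that $z_{k-1}$ is not hidden. The keys are all pairs of a point and a hidden label.

At an open node with this gadget, a full feedback learner plays $z_k$ on a uniformly random point of the gadget. Each mistake reveals an open child with probability $a/j$. The added levels thus cost at most $j$ expected mistakes, and the plain levels cost at most $n$. The total is at most $d$.

Give the constant labeling probability $1-\delta$, and spread the remaining mass uniformly over the other allowed labelings. Let no probe be decisive. Condition (i) holds, and each key has probability $\delta a/(jm)$. Its conditional probability is at most $a/(jm)$ after a wrong probe, zero after a correct probe of $z_k$, and at most $a/((j-1)m)$ after a correct probe of $z_{k-1}$. So we may take $\rho=1/e$, and
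\[
C_{n+a}=e^aq^n\ge\frac{\beta^jq^n}{e\beta}\ge\frac{\beta^jq^n}{6}\ge\frac{F'}{24}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $A(\sigma,x)$ now denote the distribution of the given learner's action on $x$ after the history $\sigma$. For realizable $\sigma$, let $\Psi(\sigma)$ be the supremum, over adversaries, of its expected number of further mistakes. Put $\Psi(\sigma)=\infty$ for other $\sigma$. Then $\Psi(\emptyset)\le d$. If $h\in\cH$ is consistent with $\sigma$, an adversary can choose $(x,h)$ and then continue almost optimally. Therefore
\begin{equation}\label{eq:bellman}
\Psi(\sigma)\ge\E_{(v,\hat y)\sim A(\sigma,x)}\Big[\mathbf 1[h(v)\ne\hat y]+\Psi\big(\sigma+(x,v,\hat y,h(v))\big)\Big].
\end{equation}

Our learner keeps a record $\sigma$ and draws $(v,\hat y)\sim A(\sigma,x)$ in each round. To \emph{offer} a label $y$ means to append $(x,v,\hat y,y)$ to $\sigma$ if this decreases $\Psi$, and to do nothing otherwise.

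Suppose that $\sigma$ is true, and condition on the past and on the adversary's current choice $(x,h)$. Let $g\in[0,d]$ be the decrease in $\Psi$ that offering $h(v)$ would cause, and let $\mu=\Pr[h(v)\ne\hat y]$. By \eqref{eq:bellman},
\begin{equation}\label{eq:gain}
\E g\ge\mu .
\end{equation}
We write $\E[X;\mathcal E]$ for the expectation of $X$ times the indicator of $\mathcal E$. The learner uses two subroutines, both of which are cut off at round $T$.

\emph{Trials.} Let $q'=(1+1/d)q$. A trial starts from a record $\sigma_0$ and always plays $(v,\hat y)$. If this is correct, it offers $\hat y$. Otherwise it offers one of the other labels, each with probability $1/q'$, or aborts with the remaining probability $1/(d+1)$.

Consider the quantity that equals $(q')^{-\Psi(\sigma)}$ while $\sigma$ is true and the trial has not aborted, and $0$ otherwise. When it is positive, its expected relative change in a round is at least
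\[
\E\big[(q')^g-1;\,h(v)=\hat y\big]+\E\big[(q')^{g-1}-1;\,h(v)\ne\hat y\big]\ge(\E g-\mu)\ln q'\ge0.
\]
It is thus a submartingale with values in $[0,1]$. If $\sigma_0$ is true and $\Psi(\sigma_0)\le n\le d$, the trial therefore lasts until the horizon with probability at least $(q')^{-n}\ge q^{-n}/e$. Every trial makes at most $d+1$ expected mistakes. Repeating trials from the empty record gives $M_T(\cH)\le e(d+1)q^d$.

\emph{Descents.} Fix $1\le j\le d$, and put $n=d-j$ and $\gamma=\sqrt{\beta^j/T}$. We may assume $\gamma\le1/2$, since otherwise $T\le2\sqrt{\beta^jT}$. Let
\[
m'=(1+1/d)m,\qquad b=\beta(m'),\qquad\lambda=\max\{1,\ln m'\},\qquad p=\frac{\gamma}{er},\qquad B=2m'\lambda d .
\]
The definition of $\beta(\cdot)$ gives $b\le(1+1/d)\beta$, so $b^j\le e\beta^j$. It also gives $\lambda/e\le\ln b\le\lambda$ and
\begin{equation}\label{eq:tangent}
b^g\ge m'\big(1+\lambda(g-1)\big).
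\end{equation}
Indeed, \eqref{eq:tangent} follows from $e^s\ge es$ when $m'\le e$, and from $e^s\ge1+s$ when $m'>e$.

A descent starts from the empty record and runs while $\Psi(\sigma)>n$. In each round it forms $U$ and $V$ as in Algorithm~\ref{alg:search}. With probability $\gamma$ it explores by playing a uniform label of $V$ at $v$, and otherwise it plays $(v,\hat y)$. If the played label is correct, it offers that label. If it played $\hat y$ and was wrong, then with probability $p$ it \emph{bets}. A bet offers one label of $U$, each with probability $1/m'$, or aborts with the remaining probability $1/(d+1)$.

Define $\Phi=0$ if the descent has aborted or $\sigma$ is not true. Otherwise let $\Phi=b^{n-\Psi(\sigma)}$ when $\Psi(\sigma)>n$, and $\Phi=B$ when $\Psi(\sigma)\le n$. We show that $\Phi$ is a submartingale.

Consider a round that starts with $\Phi>0$. Offering the true label multiplies $\Phi$ by a factor $f$ that either equals $b^g$ or is at least $B$. In both cases, by \eqref{eq:tangent} and $g\le d$,
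\[
f\ge1+g\ln b\qquad\text{and}\qquad f/m'\ge1+\lambda(g-1).
\]
Let $G_1=\E[g;h(v)\in U]$ and $G_0=\E g-G_1$. A true label outside $U$ is played, and hence offered, with probability at least $\gamma/r$. A bet occurs with probability $(1-\gamma)p\mu$, and at worst it sets $\Phi$ to $0$. So the expected relative change of $\Phi$ is at least
\[
\frac\gamma r\,G_0\ln b+(1-\gamma)p\,\Big(\E[f/m';\,h(v)\in U]-\mu\Big).
\]
Since $\lambda\ge1$ and $\Pr[h(v)\in U]\le\mu$, the last bracket is at least $\lambda(G_1-\mu)$. By \eqref{eq:gain}, this is at least $-\lambda G_0$. The whole expression is thus at least $G_0(\gamma\ln b/r-p\lambda)\ge0$, as required.

Initially $\Phi\ge b^{-j}$, and always $\Phi\le B$. Hence, with probability at least $b^{-j}/B$, the descent either lasts until the horizon or finishes with a true record.

\emph{The learner.} An attempt is a descent followed, unless it aborts, by up to $J=\lceil eq^n\rceil$ trials. Each trial starts from the record at which the descent finished. A new attempt begins when the descent aborts or all $J$ trials abort. From a true record, all $J$ trials abort with probability at most $(1-q^{-n}/e)^J\le1/e$. So each attempt is the last with conditional probability at least $b^{-j}/(2B)$, and there are at most $2eB\beta^j$ attempts in expectation.

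Outside exploration rounds, an attempt makes at most $(d+1)(1/p+J)$ expected mistakes. Since $B=O(dk\log k)$, we obtain
\[
M_T(\cH)\le\gamma T+2eB\beta^j(d+1)\Big(\frac{er}{\gamma}+J\Big)
=O(d^2k^2\log k)\Big(\sqrt{\beta^jT}+\beta^jq^{d-j}\Big).\qedhere
\]
\end{proof}

\section{Conclusion}

With improving agents, the number of mistakes under bandit feedback can be exponential in the number under full feedback. We found the worst case exactly for deterministic learners, and up to constants, at every horizon, for randomized learners. The time needed to reach a small error rate is governed by the number of labels for which agents refuse to move.

Some questions remain open.
\begin{enumerate}
\item Tree classes have very large degree, and by \cite{AB26} an exponential gap requires exponential degree. What is the randomized minimax rate as a joint function of $T$, $d$, $k$ and $\Delta_G$?
\item The two bounds in Theorem~\ref{thm:bench} differ by a polynomial factor. What is the exact order? Does the base $\beta$ change if the full feedback guarantee holds only against oblivious adversaries?
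\item Which natural geometric classes and improvement sets have a polynomial price?
\end{enumerate}

\end{document}
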